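# Minimax Image Reconstruction by Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—An occluded image is often restored by fitting a subspace model with a convex loss. We determine the smallest worst-case error that any convex function of the residual can achieve. The model has $N$ pixels, $J$ basis images with independent standard Gaussian entries, and Gaussian noise of variance $\sigma^2$, with $N,J\to\infty$. The loss and the corruption are independent of the basis and the Gaussian noise. Arbitrary values are added on an unknown mask from a known family, covering a fraction of the image bounded away from one, and on a random fraction $s$ of the pixels. If the masks have perimeter $o(N)$, the minimax squared error of the coefficients is asymptotically
$$\frac{\sigma^2J}{\iota(s)Q-J},$$
provided $J/(\iota(s)Q)$ stays bounded below one. Here $\iota(s)$ is Huber's least Fisher information, and $Q$ is the squared distance from the all-ones image to the convex hull of the masks. The lower bound holds for every family of masks. The upper bound is attained by one linear program, which needs no knowledge of $\sigma$. For $s=0$, the formula also holds for every family of $e^{o(N)}$ masks, and for masks of small perimeter when basis and noise come from a common Gauss–Markov field.

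**Index Terms**—Image reconstruction, block noise, robust projection, minimax estimation, linear programming.

## I. INTRODUCTION

A corrupted image can be restored by fitting it to a subspace of clean images. The quality of the fit depends on the loss applied to the residual. Tsuda and Rätsch [1] proposed linear programs for this task. They distinguished scattered corruptions ("impulse noise") from contiguous ones ("block noise"), and handled the latter by coupling neighboring pixels in the loss. They insisted on convexity, and compared their programs with an idealistic method that is told which pixels are corrupted. This raises a basic question. How close can a convex program come to the idealistic method, and which program comes closest? Later work used Markov random fields and nonconvex optimization to exploit contiguity, with large empirical gains [2], [3].

For impulse noise there is a classical theory. Huber [4] found the minimax variance for estimating a location, and Jaeckel [5] attained it with rank scores. For regression with $J$ proportional to $N$, Donoho and Montanari [6] found the minimax error over all tunings of Huber's loss. In our notation it is $\sigma^2J/(\iota(s)N-J)$. These results concern independent contamination, so the geometry of the corrupted region plays no role.

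Related questions have been studied for convex regularizers. Celentano and Montanari [7] proved lower bounds for permutation invariant penalties, and Tan, Yang and Rush [8] treated separable penalties with more general designs. Neither class can express that two pixels are neighbors. Traonmilin, Gribonval and Vaiter [9] asked for the best convex regularizer for a given model, and found it for sparse and low-rank models under criteria based on restricted isometries. For the particular norm $\ell_2/\ell_1$ with long known blocks, the recovery threshold is known [10], [11]. It corresponds to the value $(1-\rho)^2$ in Section VI.

This paper answers the question in a Gaussian model. We allow every convex function of the residual, with no separability, symmetry or smoothness. The geometry of the masks enters the answer through a single point of their convex hull, and the effects of block and impulse noise multiply. For block noise, an optimal loss is a weighted sum of the basic objectives of [1], taken over small tiles and over all values of their parameter $\nu$. We also show that a nonconvex search can attain the idealistic error where convex programs cannot.

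## II. IMAGE DENOISING BY CONVEX PROGRAMMING

### A. The Model

Let $\mathbf t_0,\dots,\mathbf t_J$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^N$, and let $T=[\mathbf t_1,\dots,\mathbf t_J]$. Except in Section V-B, $\Sigma$ is the identity. We observe $T$ and
$$x=T\beta^*+\sigma\mathbf t_0+e,\qquad \sigma>0. \tag{1}$$
Let $\mathcal F$ be a nonempty family of sets of pixels, called *masks*. The *impulse set* $I$ contains each pixel independently with probability $s\in[0,1)$, and is independent of the $\mathbf t_j$. A *corruption* is a rule that assigns to each $I$ a vector $e$ supported on $S\cup I$ for some $S\in\mathcal F$. The values of $e$ are unrestricted.

A *loss* is any convex function $R:\mathbb R^N\to\mathbb R$, chosen before the data are drawn. It defines the program
$$\min_\beta R(x-T\beta). \tag{2}$$
Least squares and Huber's projection have this form. So do the linear and quadratic programs proposed in [1], after minimizing over their auxiliary variables.

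Let $\operatorname{err}$ be the supremum of $\|\hat\beta-\beta^*\|$ over the solutions of (2), and $\infty$ if there is none. Unmarked norms are Euclidean. When $J=o(N)$, the quantity $\|\hat\beta-\beta^*\|^2$ is asymptotic to the squared error per pixel of the fitted image $T\hat\beta$.

We let $N\to\infty$ and assume throughout that

- $J\to\infty$ and $J\le N$;
- $s$ is fixed;
- every mask has at most $\rho N$ pixels, for a fixed $\rho<1$.

Everything else may depend on $N$. We write "whp" for "with probability tending to one".

We call $\mathcal F$ a *block family* if the pixels form a rectangular grid whose sides tend to infinity, and the largest perimeter of a mask is $o(N)$. The perimeter of $S$ is the number of adjacent pairs with exactly one pixel in $S$.

### B. The Effective Number of Pixels

Let $q$ be the point of smallest norm in the convex hull of $\{1_{S^c}:S\in\mathcal F\}$, and put
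$$Q=\|q\|^2=\operatorname{dist}^2\big(\mathbf 1,\ \operatorname{conv}\{1_S:S\in\mathcal F\}\big).$$
Then $q\in[0,1]^N$ and $Q\ge(1-\rho)^2N$. The optimality of $q$ gives
$$\langle q,1_{S^c}\rangle\ge Q\qquad\text{for all }S\in\mathcal F. \tag{3}$$

Let $Z$ be standard normal. For $s>0$, Huber's constant $k$ is the solution of
$$(1-s)\,\mathbb E(|Z|-k)_+=sk. \tag{4}$$
Let $\chi(u)=\max(-k,\min(u,k))$. By (4) and integration by parts,
$$\iota(s):=(1-s)\Pr(|Z|\le k)=(1-s)\mathbb E[Z\chi(Z)]=(1-s)\mathbb E\chi(Z)^2+sk^2. \tag{5}$$
For $s=0$, put $\chi(u)=u$ and $\iota=1$. Finally, define
$$N_{\rm eff}=\iota(s)Q,\qquad a_*^2=\frac{\sigma^2J}{N_{\rm eff}-J}.$$

*Theorem 1:* Suppose $\limsup J/N_{\rm eff}<1$, and fix $\varepsilon\in(0,1)$.

1) For every family $\mathcal F$ and every loss, there is a corruption with $\operatorname{err}\ge(1-\varepsilon)a_*$ whp.
2) If $\mathcal F$ is a block family, the linear program (15) has $\operatorname{err}\le(1+\varepsilon)a_*$ whp for every corruption.
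3) If $s=0$ and $\log|\mathcal F|=o(N)$, there is a loss with $\operatorname{err}\le(1+\varepsilon)a_*$ whp for every corruption.

If instead $\liminf J/N_{\rm eff}\ge1$, statement 1 holds with any fixed multiple of $\sigma$ in place of $a_*$.

The three parts are proved in Sections III, IV and V.

### C. A Test for the Error

We use Gaussian concentration [12]. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean, or its median, by $Lu$ with probability at most $e^{-u^2/2}$. The Gaussian width of a bounded set $A$ is $w(A)=\mathbb E\sup_{v\in A}\langle v,\gamma\rangle$, where $\gamma$ is standard Gaussian.

We also use Gordon's comparison theorem [13] and its convex counterpart [14], in the following form. Let $C\subset\mathbb R^N$ be nonempty, closed and convex, and let $y_0\in\mathbb R^N$. Let $g\in\mathbb R^N$ and $h\in\mathbb R^J$ be independent standard Gaussian vectors, and put $D(\alpha)=\operatorname{dist}(y_0+\alpha g,C)$. Then
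$$\Pr\big(\exists\beta:\ \|\beta\|\in[a_1,a_2],\ y_0-T\beta\in C\big)\le2\Pr\big(\exists\alpha\in[a_1,a_2]:\ D(\alpha)\le\alpha\|h\|\big), \tag{6}$$
$$\Pr\big(y_0-T\beta\notin C\text{ for all }\|\beta\|\le a\big)\le2\Pr\big(D(a)>a\|h\|\big). \tag{7}$$
For compact $C$, these are the two comparison inequalities applied to
$$\min_\beta\max_{\|u\|\le1}\Big[\langle u,y_0-T\beta\rangle-\max_{y\in C}\langle u,y\rangle\Big],$$
whose auxiliary problem has value $\min_\alpha(D(\alpha)-\alpha\|h\|)_+$. The general case follows by intersecting $C$ with growing balls.

Fix a loss $R$, a deterministic vector $e$, and a trial error $a>0$. Put
$$\tau=\sqrt{\sigma^2+a^2},\qquad d=a(\sqrt J-2J^{1/4}).$$
For $\gamma\in\mathbb R^N$, let $p$ minimize $R$ on the ball with center $e+\tau\gamma$ and radius $d$. If $p$ is a global minimizer of $R$, put $v=0$. Otherwise $p$ is unique and lies on the boundary. We then put
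$$v=(e+\tau\gamma-p)/d.$$
By the optimality conditions, this unit vector is a positive multiple of a subgradient of $R$ at $p$.

*Lemma 1:* Fix $\varepsilon\in(0,1)$, and let $\gamma$ be standard Gaussian.

1) If $\langle v,\gamma\rangle\ge(1+\varepsilon)\tau\sqrt J/a$ whp, then $\operatorname{err}\le(1+\varepsilon)a$ whp.
2) If $v\ne0$ and $\langle v,\gamma\rangle\le(1-\varepsilon)\tau\sqrt J/a$ whp, then $\operatorname{err}\ge(1-\varepsilon)a$ whp.

*Proof:* We may take $\beta^*=0$. Let $a'=(1+\varepsilon)a$ in the first case and $a'=(1-\varepsilon)a$ in the second. Take $g,h$ independent of $\mathbf t_0$, and put
$$\gamma=(\sigma\mathbf t_0+ag)/\tau,\qquad\gamma'=(\sigma g-a\mathbf t_0)/\tau.$$
These are independent standard Gaussian vectors, and $g=(a\gamma+\sigma\gamma')/\tau$. Since $v$ depends only on $\gamma$, the variable $\langle v,\gamma'\rangle$ is bounded in probability. In both cases, therefore, whp $v\neq0$ and
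$$d+(a'-a)\langle v,g\rangle\ge a'\sqrt J+\tfrac13\varepsilon^2a\sqrt J. \tag{8}$$

Condition on $\mathbf t_0$. Let $c$ be a median of $R(p)$ over $g$. Use $C=\{R\le c\}$ and $y_0=e+\sigma\mathbf t_0$ to define $D$. The function $D(\alpha)$ is convex in $\alpha$ and $\alpha$-Lipschitz in $g$.

With conditional probability at least $1/2$ we have $R(p)\le c$, and hence $D(a)\le d$. Concentration gives, whp,
$$D(a)\le d+aJ^{1/4}\le a\|h\|.$$

With conditional probability at least $1/2$ we have $R(p)\ge c$. In that case $\langle v,u-p\rangle\le0$ for all $u\in C$. If also $v\ne0$, then $D(a')$ is at least the left side of (8). Thus, for $\mathbf t_0$ outside a set of probability $o(1)$, $D(a')$ is at least the right side of (8) with conditional probability at least $1/4$. Concentration gives $D(a')>a'\|h\|$ whp.

By (7), whp some $\beta$ with $\|\beta\|\le a$ has objective value at most $c$. In the first case, (6) shows that whp all values on the sphere of radius $a'$ exceed $c$. By convexity, solutions exist and lie inside that sphere.

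In the second case, convexity of $D$ gives $D(\alpha)>\alpha\|h\|$ for all $\alpha\le a'$. By (6), whp the ball of radius $a'$ contains no solution. ■

The lemma holds for every sequence of deterministic vectors $e$, so it can be applied conditionally on $I$.

## III. A LOWER BOUND FOR ALL CONVEX LOSSES

### A. Finding a Hard Corruption

By Lemma 1, we should look for a corruption near which the subgradients of $R$ point in few directions. Given a radius $r>0$, let $\mathcal N(e)$ consist of $0$ and all normalized nonzero subgradients of $R$ at points within distance $r$ of $e$.

*Lemma 2:* The following holds for all large $N$, uniformly in $R$ and $r$. With probability at least $1-1/N$ over $I$, there are $S\in\mathcal F$ and $e$ supported on $S\cup I$ such that
$$\|e\|\le4rN^{9/2},\qquad w(\mathcal N(e))\le\sqrt{N_{\rm eff}}+N^{2/5}.$$

The idea is to draw a short list of large corruptions and take the one with the largest loss. Each other member of the list constrains the subgradients there. We use exchangeable pairs, in the sense of Stein [15], to arrange that these constraints add up to the desired bound.

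*Proof:* Products of vectors, and scalar functions of vectors, are taken pixel by pixel. Put $\delta=1/N$ and $\Lambda=2r/\delta^4$. Let $f(X)$ be the minimum of $R$ on the ball with center $\Lambda X$ and radius $r$. Then
$$f(X')\le f(X)\quad\Longrightarrow\quad\langle v,X'-X\rangle\le\delta^4\ \text{ for all }v\in\mathcal N(\Lambda X). \tag{9}$$
Indeed, suppose $v$ comes from a subgradient at $y$, and let $y'$ attain $f(X')$. Then $R(y')\le R(y)$, so $\langle v,y'-y\rangle\le0$. Hence $\Lambda\langle v,X'-X\rangle\le2r$.

Let $\mathcal G$ be the collection of impulse sets for which the conclusion fails, and suppose $\Pr(I\in\mathcal G)>1/N$. By Carathéodory's theorem there are masks $S_1,\dots,S_M$, with $M\le N+1$, and convex weights $\pi_j$ such that
$$\sum_j\pi_j1_{S_j}=\mathbf 1-q.$$

*Step 1: two exchangeable pairs.* Let $\phi$ be the standard normal density. Put $\ell(u)=(|u|-k)_+/k$, with $\ell=0$ if $s=0$. Draw independent pairs $(g_n,b_n)\in\mathbb R\times\{0,1\}$ with densities
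$$(1-s)\phi(u)\ \text{ for }b_n=0,\qquad(1-s)\phi(u)\ell(u)\ \text{ for }b_n=1.$$
By (4), $I=\{n:b_n=1\}$ has the law of the impulse set. Given $b_n=0$, the variable $g_n$ is standard normal. Given $b_n=1$, we have $|g_n|>k$. By (5), $\mathbb E\chi(g_n)^2=\iota(s)$.

Put $\eta=1/\log^2N$. Given $g$, mark each pixel independently, and independently of $b$, with probability
$$\min\{1,\ \eta q_n(1+\ell(g_n))\}.$$
Obtain $b'$ from $b$ by redrawing the marked entries from their conditional law given $g$. Let $I'$ be its support. Given $g$, the marks and the unmarked entries, $b$ and $b'$ are independent and identically distributed. Jensen's inequality gives
$$\Pr(I\in\mathcal G,\ I'\in\mathcal G)\ge N^{-2}.$$

Independently, draw independent standard Gaussian vectors $\omega,\zeta$, and put $\omega'=\omega\cos\delta+\zeta\sin\delta$. The law of $(g,b,b',\omega,\omega')$ is unchanged by exchanging $b$ with $b'$, and also by exchanging $\omega$ with $\omega'$.

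*Step 2: the list.* Define
$$X_j(b,\omega)=b\operatorname{sgn}(g)+\delta\,1_{S_j}(\mathbf 1-b)g+\delta^2\,1_{S_j\cup\operatorname{supp}b}\,\omega.$$
The choices of $j$, of $b$ or $b'$, and of $\omega$ or $\omega'$ give $4M$ vectors. By the two symmetries, there is a fixed index $j_0$ such that the event
$$I\in\mathcal G,\quad\text{and }X:=X_{j_0}(b,\omega)\text{ maximizes }f\text{ on the list}$$
has probability at least $N^{-2}/(4M)\ge3N^{-4}$.

Remove from this event the outcomes for which
$$\Pr\big(f(X_{j_0}(b',\omega))\le f(X)\ \big|\ g,b,\omega\big)<N^{-4}.$$
The inner inequality holds on our event, so this removes probability at most $N^{-4}$. Also require
$$\|g\|_\infty\le\log N,\qquad\|\omega\|\le2\sqrt N,\qquad\|q\chi(g)\|^2\le N_{\rm eff}+N^{2/3}.$$
By Gaussian tail bounds and Bernstein's inequality, these fail with probability $o(N^{-4})$. The remaining event $\mathcal E$ has probability at least $N^{-4}$.

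Write $S=S_{j_0}$, $U=S\cup I$ and $e=\Lambda X$. The vector $e$ is supported on $U$. On $\mathcal E$, its norm is at most $2\Lambda\sqrt N=4rN^{9/2}$.

*Step 3: three inequalities.* Fix an outcome in $\mathcal E$ and any $v\in\mathcal N(e)$. Apply (9) to $X_j(b,\omega)$, average with the weights $\pi_j$, and divide by $\delta$. This gives
$$\langle v,(1_{S^c}-q)(\mathbf 1-b)g\rangle\le\delta^3+\delta\|\omega\|\le1. \tag{10}$$
Applying (9) to $X_{j_0}(b,\omega')$ gives
$$\langle v,1_U\zeta\rangle\le\frac{\delta^2+(1-\cos\delta)\|\omega\|}{\sin\delta}\le1. \tag{11}$$
The third inequality is
$$\big\langle v,\ q\big((\mathbf 1-b)g-\chi(g)\big)\big\rangle\le O(\log^3N), \tag{12}$$
with a constant depending only on $s$.

For $s=0$ the left side of (12) vanishes. For $s>0$, hold $g,b,\omega,v$ fixed and draw $b'$ afresh. The difference $X_{j_0}(b',\omega)-X$ is within $\delta\|g\|+\delta^2\|\omega\|\le1/2$ of $(b'-b)\operatorname{sgn}(g)$. By (9) and the definition of $\mathcal E$,
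$$\Pr\big(\langle v,(b'-b)\operatorname{sgn}(g)\rangle\le1\big)\ge N^{-4}.$$
The entries of $b'$ are independent and $\|v\|\le1$. Hoeffding's inequality therefore bounds the mean of this inner product by $1+\sqrt{2\log N}$.

Since $\|g\|_\infty\le\log N$, the marking probabilities are not truncated at one. A redrawn entry equals one with probability $\ell(g_n)/(1+\ell(g_n))$. Hence
$$\mathbb E\big[(b'-b)\operatorname{sgn}(g)\big]=\eta q\big((\mathbf 1-b)\ell(g)-b\big)\operatorname{sgn}(g)=\frac\eta k\,q\big((\mathbf 1-b)g-\chi(g)\big).$$
This proves (12).

*Step 4: the width.* Put $\gamma=1_{U^c}g+1_U\zeta$. The vectors paired with $v$ in (10)–(12) sum to $\gamma-q\chi(g)$. On $\mathcal E$, therefore,
$$\sup_{v\in\mathcal N(e)}\langle v,\gamma\rangle\le\|q\chi(g)\|+O(\log^3N)\le\sqrt{N_{\rm eff}}+2N^{1/3}. \tag{13}$$
Condition on $I$, $\omega$ and $1_Ug$. These determine $e$, while $\gamma$ remains standard Gaussian. For some value of the conditioning variables, $\mathcal E$ has conditional probability at least $N^{-4}$. The left side of (13) is 1-Lipschitz in $\gamma$, so for that value
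$$w(\mathcal N(e))\le\sqrt{N_{\rm eff}}+2N^{1/3}+\sqrt{8\log N}.$$
For large $N$ this contradicts $I\in\mathcal G$. ■

### B. Proof of the Lower Bounds in Theorem 1

If $\limsup J/N_{\rm eff}<1$, take $a=(1-\varepsilon)a_*$. If $\liminf J/N_{\rm eff}\ge1$, take any fixed positive multiple of $\sigma$. In both cases $a/\sigma$ is bounded, and for some constant $c>0$ and all large $N$,
$$\tau\sqrt J/a=\sqrt{J+\sigma^2J/a^2}\ge(1+c)\sqrt{N_{\rm eff}}.$$
Choose a fixed $\varepsilon'\in(0,\varepsilon)$ with $(1-\varepsilon')(1+c)>1$, and put $a'=(1-\varepsilon')a$.

First suppose that $R$ is strongly convex. Take the corruption from Lemma 2 with $r=2\tau\sqrt N+d$, and put $e=0$ for the exceptional impulse sets. Whp the point $p$ of Lemma 1 is within distance $r$ of $e$. Thus $v\in\mathcal N(e)$, and concentration gives
$$\langle v,\gamma\rangle\le\sqrt{N_{\rm eff}}+o(\sqrt N).$$
The distance from $e+\tau\gamma$ to the unique minimizer of $R$ is whp at least $(1-o(1))\tau\sqrt N$. This exceeds $d$, because $J\le N$ and $a/\tau$ is bounded away from one. Hence $v\ne0$, and Lemma 1 gives $\operatorname{err}\ge a'$ whp.

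For general $R$, apply this construction to $R_\kappa=R+\kappa\|\cdot\|^2$, obtaining corruptions $e_\kappa$. For fixed $N$ they are bounded independently of $\kappa$. Along a sequence $\kappa\downarrow0$, they converge to a corruption $e$.

By convexity, $\operatorname{err}\ge a'$ holds exactly when the minimum of the objective over $\|\beta-\beta^*\|\le a'$ is attained on the boundary. This property is preserved under uniform limits on that ball. Fatou's lemma gives
$$\Pr(\operatorname{err}\ge a'\text{ for }R,e)\ge\limsup_{\kappa}\Pr(\operatorname{err}\ge a'\text{ for }R_\kappa,e_\kappa).$$
The right side tends to one with $N$, since the strongly convex case applies to every sequence $\kappa_N$. As $\varepsilon$ is arbitrary, both lower bounds follow. ■

## IV. DEALING WITH BLOCK NOISE

### A. Preliminaries

For a compact convex set $K$, consider the loss $R(y)=\max_{\psi\in K}\langle\psi,y\rangle$. Let $K(e)$ be the set of maximizers at $e$. To bound the error, it suffices to show that this face is wide.

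*Lemma 3:* Let $K$ lie in the ball of radius $\vartheta>0$ about the origin. Let $N_0$ satisfy $\liminf N_0/N>0$ and $\limsup J/N_0<1$. If
$$w(K(e))/\vartheta\ge\sqrt{N_0}-o(\sqrt N),$$
then for each fixed $\varepsilon>0$, whp $\operatorname{err}\le(1+\varepsilon)\sigma\sqrt{J/(N_0-J)}$.

*Proof:* Take $a=(1+\varepsilon/2)\sigma\sqrt{J/(N_0-J)}$. Then $\tau\sqrt J/a\le(1-c)\sqrt{N_0}$ for a constant $c>0$. By concentration, whp some $\psi_0\in K(e)$ has $\langle\psi_0,\gamma\rangle\ge\vartheta w_0$, where $w_0=\sqrt{N_0}-o(\sqrt N)$. Since $d\le\tau\sqrt J<\tau w_0$,
$$R(p)\ge\langle\psi_0,p\rangle\ge R(e)+\vartheta(\tau w_0-d)>R(e).$$
Thus $v\ne0$. The subgradients of $R$ at $p$ form $K(p)$, so $\lambda v\in K(p)$ for some $0<\lambda\le\vartheta$. It follows that
$$R(p)=\langle\lambda v,p\rangle\le R(e)+\lambda\big(\tau\langle v,\gamma\rangle-d\big).$$
Comparing the two displays gives $\langle v,\gamma\rangle\ge w_0$. Now apply the first part of Lemma 1 with a small enough tolerance. ■

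### B. The Optimal LP

Choose disjoint *cells* $B$ of $m$ pixels each, with $m\to\infty$, such that
$$\max_{S\in\mathcal F}\ \#\{n\notin S:\ n\text{ lies in no cell disjoint from }S\}=o(N). \tag{14}$$
For a block family, square tiles of slowly growing size will do. Every tile meeting both $S$ and $S^c$ contains a boundary pair, so such tiles cover at most $m$ times the perimeter. Only $o(N)$ pixels are left over at the image border.

Let $q_B$ be the average of $q$ over $B$. Put $m'=\lfloor(1-s)m-m^{2/3}\rfloor$ if $s>0$, and $m'=m$ if $s=0$. Let $Z_{(1)}\ge\dots\ge Z_{(m')}$ be the ordered absolute values of $m'$ independent standard normal variables. Define nonincreasing scores by
$$c_1=\dots=c_{m-m'}=k,\qquad c_{m-m'+l}=\mathbb E\chi(Z_{(l)})\quad(1\le l\le m'),\qquad c_{m+1}=0.$$
For $s=0$ the first group is empty. These are a version of Jaeckel's minimax rank scores [5]. Our program is
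$$
\begin{aligned}
\min_{\beta,\alpha,\xi}\quad&\sum_Bq_B\sum_{l=1}^m(c_l-c_{l+1})\big(\|\alpha^{B,l}\|_1+l\,\xi^{B,l}\big)\\
\text{subject to}\quad&|x_n+\alpha^{B,l}_n-(T\beta)_n|\le\xi^{B,l}\qquad\text{for all }B,\ l,\ n\in B.
\end{aligned}\tag{15}
$$
It is a linear program with $O(Nm)$ variables and constraints. Each bracket is $m$ times the basic objective of [1] on the cell $B$, with $\nu=l/m$. The weights do not depend on $\sigma$ or $J$.

*Proposition 1:* Under (14) and $\limsup J/N_{\rm eff}<1$, the program (15) has $\operatorname{err}\le(1+\varepsilon)a_*$ whp, for every corruption and every fixed $\varepsilon>0$.

*Proof:* For a fixed residual $y$, the minimum of the bracket is the sum of the $l$ largest absolute residuals in $B$. Hence (15) uses the loss
$$R(y)=\sum_Bq_B\sum_lc_l\,|y_B|_{(l)},$$
where the absolute values are sorted in decreasing order. The corresponding set $K$ is a product over cells. Its factor for $B$ is the convex hull of the signed permutations of $q_Bc$, where $c=(c_1,\dots,c_m)$.

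The empirical quantile function of the $Z_{(l)}$ converges in mean square, as an element of $L^2(0,1)$, to the quantile function of $|Z|$. By Jensen's inequality its expectation converges too. The same holds after applying $\chi$. Therefore (5) gives
$$\frac{\|c\|^2}m\to\iota(s),\qquad\frac1m\sum_{l=1}^{m'}c_{m-m'+l}\,\mathbb EZ_{(l)}\to\iota(s). \tag{16}$$
Since $\sum_Bq_B^2\le Q/m$, we may take $\vartheta^2=Q\|c\|^2/m=N_{\rm eff}+o(N)$.

Call a cell *good* if it is disjoint from the mask and contains at most $m-m'$ impulses. By Chebyshev's inequality, a cell has too many impulses with probability at most $m^{-1/3}$. Whp such cells cover $o(N)$ pixels. By (3) and (14), for every mask,
$$m\sum_{B\text{ good}}q_B\ge Q-o(N).$$

In each good cell choose $m'$ pixels where $e$ vanishes. Fix an element of $K(e)$ that assigns the last $m'$ scores to these pixels. We may permute these scores and change their signs without leaving $K(e)$. Match their order and signs with those of $\gamma$. The other coordinates are fixed and contribute zero in expectation. By (16),
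$$w(K(e))\ge(\iota(s)-o(1))\,m\sum_{B\text{ good}}q_B\ge N_{\rm eff}-o(N).$$
Lemma 3 applies with $N_0=N_{\rm eff}$. ■

This proves the second part of Theorem 1.

## V. GENERAL MASKS AND CORRELATED PIXELS

In this section $s=0$.

### A. Masks of Arbitrary Shape

A general family need not admit cells satisfying (14). We instead obtain wide faces by repeatedly deleting thin slices from a convex body. The deletion argument is a Gaussian version of the familiar passage from average degree to minimum degree, used for instance in [16]. The additional point here is that it preserves convexity.

*Lemma 4:* Let $V_1,\dots,V_M$ be subspaces with orthogonal projections $P_j$. Let $A_0$ be compact and convex, with standard Gaussian measure at least $1/2$. There is a nonempty compact convex set $A\subset A_0$ such that, for every $u\in A$ and every $j$, the slice
$$\{z\in V_j^\perp:\ P_ju+z\in A\}$$
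has standard Gaussian measure at least $1/(4M)$ in $V_j^\perp$.

*Proof:* Cycle through the indices $j$ indefinitely. At a step with index $j$, delete all slices parallel to $V_j^\perp$ whose measure is less than $1/(4M)$.

For a compact convex set, the slice measure is an upper semicontinuous function of $P_ju$. It is log-concave, since marginals of log-concave functions are log-concave [17]. Each step therefore leaves a compact convex set.

A deleted slice stays empty. By Fubini's theorem, all steps with index $j$ together remove measure at most $1/(4M)$. Hence the intersection $A$ of all the sets has measure at least $1/4$. For $u\in A$, the slices through $u$ decrease to the slice of $A$, and infinitely many of them have measure at least $1/(4M)$. So does their intersection. ■

*Proof of the third part of Theorem 1:* Apply Lemma 4 to the coordinate subspaces of the $M=|\mathcal F|$ masks, with
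$$A_0=\{u:\ \|qu\|\le\sqrt Q+2,\ \|u\|\le2\sqrt N\}.$$
Its measure is at least $1-e^{-2}-1/4>1/2$. Put $K=\{qu:u\in A\}$ and $\vartheta=\sqrt Q+2$.

Let $e$ be supported on $S$. Choose $u\in A$ with $qu\in K(e)$, and let $L$ be its slice for $S$. Then $q(1_Su+z)\in K(e)$ for all $z\in L$. Write $\tilde\gamma=1_{S^c}\gamma$. Since $L$ has measure at least $1/(4M)$, concentration gives
$$\mathbb E\operatorname{dist}^2(\tilde\gamma,L)\le1+2\log(4M).$$
Take $z$ to be the point of $L$ nearest to $\tilde\gamma$. By (3) and the Cauchy–Schwarz inequality,
$$w(K(e))\ge\mathbb E\langle q\tilde\gamma,\tilde\gamma\rangle-\mathbb E\big[\|q\tilde\gamma\|\operatorname{dist}(\tilde\gamma,L)\big]\ge Q-\sqrt{Q(1+2\log(4M))}. \tag{17}$$
As $\log M=o(N)$, Lemma 3 applies with $N_0=Q$. ■

### B. Correlated Pixels

Neighboring pixels of images are correlated. We call $\Sigma$ *Markov* if the entries of $\Omega=\Sigma^{-1}$ vanish for pixels farther apart than a fixed distance. No stationarity or bound on the condition number is required.

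*Theorem 2:* Let $s=0$, and let $\Sigma$ in (1) be positive definite and known.

1) If $\Sigma$ is Markov and $\mathcal F$ is a block family, the lower bounds of Theorem 1 hold with the same $Q$. If $\limsup J/Q<1$, a linear program attains the matching upper bound.
2) For arbitrary $\Sigma$, suppose $\log|\mathcal F|=o(N)$ and $\limsup J/N<(1-\rho)^2$. Then some loss satisfies, for every corruption and every fixed $\varepsilon>0$, whp
$$\operatorname{err}^2\le(1+\varepsilon)\frac{\sigma^2J}{(1-\rho)^2N-J}.$$

*Proof:* An invertible linear transformation of the residual preserves the class of losses, so we may whiten the model.

For the first part, take the square tiles of Section IV-B. Remove from each tile $B$ a margin whose width is the range of $\Omega$, leaving an interior $B^\circ$. Vectors supported on different interiors are orthogonal for the inner product defined by $\Omega$. The columns of the matrices $(\Omega_{B^\circ B^\circ})^{-1/2}$, extended by zero, are therefore orthonormal for this inner product.

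Complete them to an orthonormal basis, indexing the new vectors by the remaining pixels. Let $W$ give the coordinates in this basis. Then $W\mathbf t_j$ is standard Gaussian, and $W$ maps the vectors supported on $B^\circ$ onto themselves. Moreover,
$$(Wy)_{B^\circ}=(\Omega_{B^\circ B^\circ})^{-1/2}(\Omega y)_{B^\circ}$$
depends only on $y_B$.

For a mask $S$, let $S^-$ be the union of the interiors of the tiles contained in $S$. Let $S^+$ be the complement of the union of the interiors of the tiles disjoint from $S$. Every vector supported on $S^-$ has the form $We$ with $e$ supported on $S$. Conversely, every such $We$ is supported on $S^+$.

Both sets differ from $S$ in $o(N)$ pixels, uniformly over $\mathcal F$. Corresponding convex combinations of indicators thus differ by $o(N)$ in $\ell_1$ norm, so both modified families have the value $Q+o(N)$. Apply the lower bounds of Theorem 1 to the masks $S^-$. Apply Proposition 1 to the masks $S^+$, with the interiors as cells.

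For the second part, whiten by $\Sigma^{-1/2}$. The corruptions then lie in $|\mathcal F|$ subspaces of dimension at most $\rho N$. Apply Lemma 4 to these subspaces and the ball of radius $\vartheta=\sqrt N+2$, and take $K=A$. Repeat (17) with $q$ replaced by $\mathbf 1$, and with $\tilde\gamma$ the projection of $\gamma$ onto the orthogonal complement of the relevant subspace. This gives $w(K(e))\ge(1-\rho)N-o(N)$. Lemma 3 applies with $N_0=(1-\rho)^2N$. ■

## VI. EXAMPLES AND THE PRICE OF CONVEXITY

Suppose $\mathcal F$ is invariant under cyclic shifts of the grid, and its largest mask has $\rho N$ pixels. Averaging over the shifts of that mask shows that $q=(1-\rho)\mathbf 1$. Hence
$$N_{\rm eff}=\iota(s)(1-\rho)^2N,$$
and all cells in (15) have equal weight. A single rectangle at an unknown position thus gives the same value as a shift invariant block family of arbitrary shapes with that area. Knowing the exact shape does not help a convex loss.

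Information about the position does matter. Consider a horizontal band of relative height $\rho\ge1/2$, at an unknown height and without wrapping around. Average the indicators $1_{S^c}$ of its two extreme positions. The result equals $1/2$ on two strips and $0$ elsewhere. It satisfies (3) with equality for every position, so it is $q$, and $Q=(1-\rho)N/2$.

The next proposition shows that the gap to the idealistic method is a cost of using a convex loss.

*Proposition 2:* Let $s=0$, and let every mask leave exactly $N_v$ pixels visible. Suppose $\limsup J/N_v<1$ and $\log|\mathcal F|=o(J)$. Least squares on the truly visible pixels has squared error $(1+o(1))\sigma^2J/(N_v-J)$ whp. The same upper bound holds when the mask is selected by the smallest residual sum of squares.

*Proof:* For a candidate mask $S$, consider the squared coefficient error divided by the residual sum of squares. The vector $(\sigma\mathbf t_0+e)_{S^c}$ is almost surely nonzero and is independent of $T$. By rotation invariance and homogeneity, the law of the ratio does not depend on this vector.

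Taking the vector to be standard Gaussian shows that the ratio is distributed as $Y_1/(Y_2Y_3)$. Here the $Y_i$ are chi-square variables with $J$, $N_v-J+1$ and $N_v-J$ degrees of freedom. By their exponential tails and a union bound, whp the ratio is $(1+o(1))J/(N_v-J)^2$ for all masks simultaneously. The true mask has residual sum of squares $(1+o(1))\sigma^2(N_v-J)$, and the selected mask has no more. ■

The table lists the effective fraction of pixels when a fraction $\rho$ is corrupted. The last two columns refer to a block at an unknown cyclic position.

| $\rho$ | Impulses, best convex loss: $\iota(\rho)$ | Block, best convex loss: $(1-\rho)^2$ | Block, idealistic: $1-\rho$ |
|---|---|---|---|
| 0.1 | 0.67 | 0.81 | 0.90 |
| 0.2 | 0.49 | 0.64 | 0.80 |
| 0.3 | 0.35 | 0.49 | 0.70 |
| 0.5 | 0.17 | 0.25 | 0.50 |

The gain from contiguity is bounded. By (4), (5) and the Cauchy–Schwarz inequality,
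$$(1-s)\mathbb E|Z|=(1-s)\mathbb E|\chi(Z)|+sk\le\sqrt{\iota(s)}.$$
Thus $(1-\rho)^2\le\frac\pi2\,\iota(\rho)$. Gathering the corrupted pixels into a block at an unknown cyclic position raises the effective number of pixels by a factor of at most $\pi/2$.

## VII. CONCLUDING REMARKS

For block and impulse noise in a Gaussian subspace model, we have found the minimax error over all convex losses, and a linear program attaining it. The optimal program performs like least squares on $\iota(s)Q$ clean pixels. For block noise alone, the worst-case idealistic error is governed by the squared distance from $\mathbf 1$ to the set of masks. Requiring a convex loss replaces that set by its convex hull.

The results are asymptotic and concern the fitted coefficients. They do not cover losses adapted to the observed image or basis. The upper bounds assume that the additive corruption is independent of the basis and the Gaussian noise, which excludes, for example, overwriting pixels by zero. The lower bounds remain valid for any larger class of corruptions. The losses obtained from Lemma 4 need not be efficiently computable. It remains open to find the exact error for arbitrary covariances, and for general families with exponentially many masks.
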